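# HOW MANY EQUATIONS DOES A CONVEX RELAXATION OF THE WEIGHTED ℓ⁰-NORM NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In weighted sparse decomposition every atom has a cost, and one looks for the cheapest solution of an underdetermined linear system. If a budget pays for at most $K$ atoms, then $2K+1$ equations make every solution within the budget the unique cheapest one, however the costs are assigned to the atoms. This paper asks how much of that guarantee survives convex relaxation. The setting is exact, noiseless recovery of all signals within the budget, when no atom costs more than a quarter of it. For penalties that are permuted along with the costs, we determine the required number of equations up to an absolute constant, for every such cost vector. The lower bound covers all dictionaries and all convex penalties, and it is attained by an $\ell^1$ penalty with weights zero and one. For sign-invariant convex penalties that are redesigned for each assignment of the costs, we determine the number up to a doubly logarithmic factor.

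***Index Terms***— Weighted sparse decomposition, convex relaxation, partially known support, lower bounds.

## 1. INTRODUCTION

Prior information on which atoms are active can help in solving an underdetermined system $As=x$, where $A\triangleq[a_1,\dots,a_m]$ is a real $n\times m$ dictionary. Babaie-Zadeh, Mehrdad and Giannakis [1] encode it in costs $w_i\ge0$ and study

$$(P_{0,w}):\qquad \min_s\ \|s\|_{0,w}\triangleq\sum_{i:\,s_i\ne0}w_i\quad\text{s.t. } As=x .$$

They prove that a solution is the unique minimizer if its cost is less than half the sum of the $\operatorname{spark}(A)$ smallest costs. Here the spark is the least number of linearly dependent columns. They also observe that the right convex relaxation of $P_{0,w}$ is unclear, since a weighted $\ell^1$-norm relaxes the unweighted problem just as well.

To make this question quantitative, fix a budget $t$. Call $s$, and also its support, *admissible* if $\|s\|_{0,w}\le t$. We assume that $m\ge4$ and

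$$0\le w_1\le\dots\le w_m\le t/4. \tag{1}$$

For $0\le j<m$, define

$$k_j\triangleq\max\{k\le m-j:\ w_{j+1}+\dots+w_{j+k}\le t\},\qquad K\triangleq k_0 .$$

An admissible set has at most $k_j$ elements outside $[j]\triangleq\{1,\dots,j\}$. Every subset of $[j]$ with at most $k_j$ elements is admissible.

Any $2K+2$ costs sum to more than $2t$. By [1], a generic dictionary with $2K+1$ rows therefore lets $P_{0,w}$ recover every admissible vector, and at least $K$ rows are clearly needed. Since the spark ignores the order of the columns, *one dictionary serves every assignment of the costs to the atoms*. Our subject is the number of rows that a convex program needs for the same guarantee.

Section 2 defines two kinds of relaxation and reviews earlier work. Sections 3 and 4 state the bounds for the two kinds, and Section 5 evaluates them on examples. The proofs are in the Appendix. Logarithms are natural, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

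## 2. MOTIVATION AND EARLIER WORK

### 2.1. One dictionary and a moving prior

A sensing device is usually built before the prior is known. In a video, for instance, the likely atoms change from frame to frame. Moving the costs to other atoms is equivalent to keeping (1) and replacing $A$ by $A\Pi$, where $\Pi$ is a permutation matrix.

A convex function $f:\mathbb R^m\to\mathbb R$ is *exact for $A$* if every admissible $s$ is the unique minimizer of $f(z)$ subject to $Az=As$. It is *sign-invariant* if it depends only on $|z_1|,\dots,|z_m|$. We consider two quantities.

- $n_{\rm blind}$ is the least $n$ for which there are an $n\times m$ dictionary $A$ and a single convex $f$ that is exact for every $A\Pi$. The penalty may depend on the costs in any way, but it moves with them. An example is $\sum_i\varphi(w_i)|z_i|$ with any $\varphi\ge0$.
- $n_{\rm tuned}$ is the least $n$ for which there is an $A$ such that every $A\Pi$ has its own exact, sign-invariant convex penalty. This allows $\ell^1$ weights computed from the dictionary and the prior together, with unlimited effort.

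### 2.2. What is known

For equal costs, $\ell^1$ minimization needs order $K\log(em/K)$ rows [2]. For a *fixed* assignment of unequal costs, weighted $\ell^1$ minimization can need far fewer [3, 4].

The closest work concerns partially known supports [5], where $J$ atoms are free and $k\le J$ others may be active. In this notation, Mansour and Saab [6] show that order $J+k\log(em/k)$ rows suffice for one set of free atoms, and that order $J\log(em/J)$ rows suffice for all such sets at once. Their lower bound for weighted $\ell^1$ has the first order. Theorem 1 closes this gap, and shows that in general neither expression is the answer.

Traonmilin, Gribonval and Vaiter [7] compare arbitrary convex penalties, but through restricted isometry constants rather than the number of rows. Weights computed from the dictionary appear in [8, 9]. Theorem 2 limits what any such computation can achieve.

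## 3. BLIND RELAXATIONS

For $j\ge0$ and $1\le k\le m-j$, let

$$N(j,k)\triangleq(j+k)\left(1+\frac{\log\big(m/(j+k)\big)}{\log(2+j/k)}\right).$$

**Theorem 1.** *For all costs and budgets satisfying (1),*

$$n_{\rm blind}\asymp\min_{0\le j<m}N(j,k_j). \tag{2}$$

*The upper bound is attained by $f(z)=\sum_{i>j}|z_i|$, where $j$ is a minimizing index.*

Thus, up to a constant factor, no blind convex penalty does better than declaring the $j$ cheapest atoms free and ignoring the remaining costs. This resembles Forney's replacement of reliability information by erasures [10].

For equal costs, (2) gives the familiar $K\log(em/K)$, now as a bound for every blind convex penalty.

For a partially known support, take $J$ zero costs, unit costs elsewhere, and an integer budget $k$ with $4\le k\le m-J$. Then

$$n_{\rm blind}\asymp N(J,k).$$

Indeed, for $j\le J$ the sum $j+k_j$ is constant while $j/k_j$ increases. Beyond $J$, multiplying $j+k$ by $\xi\geq1$ lowers the upper logarithm by $\log\xi$ and multiplies the lower one by at most $1+\log_2\xi$. This gains at most a constant factor.

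The lower bound rests on a property of all matrices: there is always a null vector with a flat head and a geometrically decaying tail (Lemma 2). When there are too few rows, some rearrangement of such a vector defeats any given penalty.

## 4. TUNED RELAXATIONS

A tuned penalty can react to each rearrangement, so a different obstruction is needed. Let

$$N^*\triangleq\min_{0\le j<m}\big(j+k_j\log(em/k_j)\big).$$

**Theorem 2.** *For all costs and budgets satisfying (1),*

$$\frac{c\,N^*}{\log\log(16m/K)}\le n_{\rm tuned}\le C\,N^* .$$

The main content is the lower bound. The upper bound shows that it is nearly tight, using $\ell^1$ weights zero and one found by exhaustive search. The lower bound follows from the next result, which does not involve costs.

**Theorem 3.** *There are absolute constants $C$ and $R_0$ such that the following holds when $R\triangleq\log(m/n)\ge R_0$ and $m\le4^n$. Every $n\times m$ dictionary has a sub-dictionary of at most $Cn\log R$ atoms on which no sign-invariant convex penalty recovers all vectors with at most $Cn(\log R)/R$ nonzero entries.*

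For comparison, on a Gaussian dictionary with only $Cn\log R$ atoms, $\ell^1$ minimization tolerates order $n/\log\log R$ nonzero entries. Hence every large dictionary contains a nearly square part that is much worse than a random one, however its atoms are weighted.

Sign-invariance cannot be dropped from Theorem 2. Suppose that $A$ is injective on admissible vectors, which $2K$ rows can ensure. Let $f$ be the gauge of the convex hull of $\{s\text{ admissible}:\|As\|_2\le1\}$. Then $f(z)\ge\|Az\|_2$, and by strict convexity of the Euclidean ball, equality holds exactly for admissible $z$. So $f$ is exact for $A$.

## 5. EXAMPLES

The table gives orders of magnitude as $m\to\infty$ for three cost vectors, each with $K\asymp\sqrt m$. The third consists of the log-odds costs $w_i=\log((1-p_i)/p_i)$ of [1], for the power-law prior $p_i=1/(1+(2+i/\sqrt m)^2)$.

| Costs and budget | $k_j$ for $j\le m/2$ | $n_{\rm blind}/K$ | $N^*/K$ |
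|---|---|---|---|
| $J=\lfloor\sqrt m\rfloor$ zeros, then ones; $t=\lfloor J/\log m\rfloor$ | $t+(J-j)_+$ | $\log m/\log\log m$ | $1$ |
| $w_i=i$; $t=4m$ | $m/(j+\sqrt m)$ | $\log m$ | $\sqrt{\log m}$ |
| $w_i=2\log(2+i/\sqrt m)$; $t=2\sqrt m$ | $\sqrt m/\log(2+j/\sqrt m)$ | $\log m$ | $\log m/\log\log m$ |

In all three cases, $O(K)$ rows suffice for weighted $\ell^1$ minimization if the assignment is fixed. For the first, this is shown in [6]. In the other two, the number of sets of cost at most $3t$ is at most

$$e^{3t\theta}\prod_i(1+e^{-\theta w_i})=e^{O(K)},$$

with $\theta=1/\sqrt m$ and $\theta=1$ respectively. Each such set has $O(K)$ elements. A normalized Gaussian matrix with $O(K)$ rows therefore has isometry constant below $1/3$ on all of them. Since $1\le w_i\le t/2$, this makes $\sum_i\sqrt{w_i}\,|z_i|$ exact [3].

So the losses in the table come from requiring convexity and a moving prior together. In the last two rows, no blind convex relaxation beats plain $\ell^1$ minimization, which discards the prior, by more than a constant factor.

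## 6. CONCLUSIONS

Under (1), the number of equations needed by blind convex relaxations of $P_{0,w}$ was determined up to a constant. For tuned sign-invariant relaxations, a doubly logarithmic gap remains open. The lower bounds concern exact recovery of all admissible signals by a single convex program. They do not apply to non-convex methods such as the WSL0 algorithm of [1], or to penalties that depend on the observation $x$.

## 7. APPENDIX

We write $h_1^*\ge h_2^*\ge\cdots$ for the sorted magnitudes of $h$. The vector $h_S$ equals $h$ on $S$ and zero elsewhere, $1_S$ is the indicator of $S$, and $A_S$ consists of the columns in $S$. Four published facts are used.

**(F1)** [2] For $1\le p<m$, there are at least $(m/4p)^{p/2}$ subsets of $[m]$ of size $p$ whose pairwise intersections have fewer than $p/2$ elements.

**(F2)** Let $G$ be a $d\times v$ standard Gaussian matrix with $d\ge v$, and let $\xi\ge0$. Each of the events $\sigma_{\max}(G)>\sqrt d+\sqrt v+\xi$ and $\sigma_{\min}(G)<\sqrt d-\sqrt v-\xi$ has probability at most $e^{-\xi^2/2}$ [11]. If $d\ge2v\ge4$ and $0<\epsilon\le1$, then $\sigma_{\min}(G)\le\epsilon\sqrt d/(2e)$ has probability at most $\epsilon^{d/2}$ [12, Prop. A.3].

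**(F3)** [13] If $m\ge n$ and any $n$ columns of $A$ are independent, then an invertible change of coordinates followed by normalization of the columns gives unit vectors with $\sum_i a_ia_i^T=(m/n)I$.

**(F4)** (Dual-set sparsification [14].) Let $\sum_{i=1}^m x_ix_i^T=I_n$, let $W$ be a subspace of dimension $d$, and let $d<r\le m$. Some nonnegative combination $\Gamma$ of at most $r$ of the matrices $x_ix_i^T$ satisfies $\|\Gamma\|\le(1+\sqrt{n/r})^2$ and $y^T\Gamma y\ge(1-\sqrt{d/r})^2\|y\|_2^2$ for all $y\in W$.

### 7.1. Three lemmas

The first lemma does not require (1). Its passage to a gauge follows an idea used in [7].

**Lemma 1.** *To every sign-invariant convex $f$ corresponds a sign-invariant seminorm $g$ that is exact whenever $f$ is. If $g$ is exact for $A$, then*

$$g(h_S)<g(h_{S^c})\quad\text{for all admissible $S$ and all } h\in\ker A\setminus\{0\}. \tag{3}$$

*If moreover all pairs of atoms are admissible, then $m\le4^n$.*

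*Proof.* Let $g$ be the gauge of $\{z:f(z)\le f(0)+1\}$. It is a sign-invariant seminorm, and hence nondecreasing in each $|z_i|$.

Suppose that $f$ is exact. Let $s$ be admissible, and let $z\ne s$ satisfy $Az=As$. For positive $\tau\ge g(z)$ we have $f(s/\tau)<f(z/\tau)\le f(0)+1$, so $g(s)<\tau$. If $g(z)>0$, this gives $g(s)<g(z)$. If $g(z)=0$, it gives $g(z-s)=0$. Then $f$ is bounded above, hence constant, on the line spanned by $z-s$, which contradicts exactness at $0$. So $g$ is exact. Taking $s=h_S$ and $z=-h_{S^c}$ gives (3).

By exactness at $0$, the columns with $g(e_i)=0$ are independent, so there are at most $n$ of them. For the others, consider $a_i/g(e_i)$ in the quotient seminorm $\inf\{g(z):Az=x\}$. These points lie in the unit ball. By exactness for pairs, their mutual distances are at least $1$. A volume comparison bounds their number by $3^n$, and $n+3^n\le4^n$. □

The next proof superposes sparse codewords with geometrically decreasing amplitudes. This device was used for communication lower bounds in [15]. Here it produces an exact null vector.

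**Lemma 2.** *Let $A$ be $n\times m$, let $p\ge1$ be an integer with $(m/4p)^{p/2}>8^n$, and put $b=2p$. Then $A$ has a null vector $h$ with at most $n+2b$ nonzero entries such that*

$$h_p^*\ge\tfrac34,\qquad h_i^*\le4^{-l}\ \text{ whenever } i>lb\quad(l=0,1,\dots).$$

*Proof.* Let $\mathcal C$ be the family in (F1). For two sequences $(T_l)$ and $(T_l')$ in $\mathcal C$ with $T_0\ne T_0'$, put

$$y=\tfrac78\sum_{l\ge0}8^{-l}(1_{T_l}-1_{T_l'}).$$

We claim that $Ay=0$ for some choice. Otherwise, compactness gives $\|Ay\|_2\ge\delta>0$ for all choices. For each $L$, consider the $|\mathcal C|^L$ points $A\sum_{l<L}8^{-l}1_{T_l}$. Factoring out the scale of the first differing term shows that they are at least $\delta8^{-L}$ apart. They lie in a fixed bounded subset of $\mathbb R^n$, so $|\mathcal C|^L=O(8^{nL})$ as $L\to\infty$. This contradicts $|\mathcal C|>8^n$.

Take such a $y$. The set $T_0\triangle T_0'$ has more than $p$ elements, and on it $|y_i|\ge\frac78(1-\frac17)=\frac34$. Outside the first $l$ pairs of sets, $|y_i|\le8^{-l}$. Number the coordinates by decreasing $|y_i|$ and put $l(i)=\lfloor(i-1)/b\rfloor$. Then $|y_i|\le8^{-l(i)}$.

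To shorten the support, minimize $\sum_{i>b}2^{-l(i)}\xi_i$ subject to

$$\sum_i\xi_iy_ia_i=0,\qquad \xi_i=1\ \ (i\le b),\qquad 0\le\xi_i\le2^{l(i)}\ \ (i>b).$$

The all-ones vector is feasible and has value at most $b$. At an optimal vertex, at most $b$ of the variables with $i>b$ therefore reach their upper bounds. At most $n$ lie strictly between their bounds. The vector with entries $h_i=\xi_iy_i$ has the stated properties. □

The last lemma is the standard block estimate of [16].

**Lemma 3.** *Suppose that a matrix has at least $2v$ columns, and that any $2v$ of them have singular values in $[\alpha,\beta]$, where $\alpha>0$ and $\beta/\alpha<\sqrt{v/k}$. Then every nonzero null vector satisfies $\sum_{i\le k}h_i^*<\sum_{i>v}h_i^*$.*

*Proof.* Let $T$ index the $2v$ largest entries, and split the remaining sorted entries into blocks of length $v$. Each entry of a block is at most the mean of the $v$ magnitudes preceding the block. Hence

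$$\frac{\alpha}{\sqrt k}\sum_{i\le k}h_i^*\le\alpha\|h_T\|_2\le\frac{\beta}{\sqrt v}\sum_{i>v}h_i^* .$$

The left side is positive, and the claim follows. □

### 7.2. Proof of Theorem 1

**Lower bound.** Let $f$ be exact for every $A\Pi$. Since $N(m-1,1)=m$, we may assume $m>1000n$.

*Step 1: reduction to a sign-invariant seminorm.* Put $m'=\lfloor m/2\rfloor$ and

$$Hz=\sum_{i\le m'}z_i(e_{2i-1}-e_{2i}),\qquad w_i'=w_{2i-1}+w_{2i}\le t/2 .$$

A vector $z$ is admissible for $w'$ exactly when $Hz$ is admissible for $w$. Define $k_j'$ from $w'$. Then $k_{2j}\le2k_j'+1\le3k_j'$ for $j<m'$.

For every signed permutation matrix $Q$ there is a permutation matrix $\Pi$ with $HQ=\Pi H$, because swapping the two members of a pair changes a sign. So $z\mapsto f(Hz)$ is exact for every $AHQ$. Consequently $\sum_D f(HDz)$, summed over all diagonal sign matrices $D$, is sign-invariant and exact for every column permutation of $AH$.

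Lemma 1 gives $m'\le4^n$. It also gives a seminorm $g$ satisfying (3) for every rearrangement of every nonzero null vector of $AH$. In Steps 2 and 3, admissibility refers to $w'$.

Let $p$ be the least positive integer with $(m'/4p)^{p/2}>8^n$. Since $m'\ge500n$, we have $p\le n$. Moreover,

$$p\log(m/p)\le Cn. \tag{4}$$

For $p=1$ this follows from $m'\le4^n$. For $p\ge2$ it follows from the failure of the defining inequality at $p-1$. Put $b=2p$, and let $h$ be the null vector of $AH$ given by Lemma 2.

*Step 2: placing the tail where the penalty is small.* Put $L=\lceil n/b\rceil+1$, so that $(L+1)b\ge n+2b$ and $(L+4)b\le13n$. Choose $B_0,\dots,B_L\subset[m']$ in turn, with $B_l$ minimizing $g(1_B)$ over the sets $B$ of size $b$ that avoid the earlier ones. Let $q$ attain

$$\Phi\triangleq\max_{0\le l\le L}2^{-l}g(1_{B_l}).$$

Given a set $S$, list first its elements in any order, then those of $B_0\setminus S,\dots,B_L\setminus S$, and then the rest. Rearrange $h$ so that its magnitudes decrease along this list.

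Suppose $|S|\ge rb$ for an integer $r\ge0$. A position in $B_l\setminus S$ has at least $b\max(l,r)$ predecessors, and $h$ vanishes outside $S\cup B_0\cup\dots\cup B_L$. Therefore

$$g(h_{S^c})\le\sum_{l=0}^L4^{-\max(l,r)}\,2^l\Phi\le3\cdot2^{-r}\Phi. \tag{5}$$

*Step 3: placing the head where the penalty is large.* Put $j=(q+4)b\le 13n$. Choose a set $U\subset[j]$ of size $4b$ that avoids $B_0,\dots,B_{q-1}$, and a set $B\subset U$ of size $b$. By the choice of $B_q$,

$$g(1_B)\ge2^q\Phi .$$

Suppose $k_j'\ge4b$, so that $S=U$ is admissible. Split $B$ into two sets of size $p$. The indicator of one of them has seminorm at least $\Phi/2$, and listing that set first gives $g(h_S)\ge\frac38\Phi$. But (5) gives $g(h_{S^c})\le\frac3{16}\Phi$, contradicting (3). Hence $k_j'<4b$.

Now put $\kappa=\min(k_j',p)$, so that $k_j'\le8\kappa$. Split $B$ into at most $2b/\kappa$ sets of size at most $\kappa$. All of them are admissible, and one of them, $S$, has $g(1_S)\ge\kappa2^q\Phi/(2b)$. By (3), and (5) with $r=0$,

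$$\frac34\cdot\frac{\kappa}{2b}\,2^q\Phi\le g(h_S)<3\Phi .$$

Thus $\Phi>0$ and $k_j'<64b\,2^{-q}$.

*Step 4: conclusion.* Since $k_{2j}\le3k_j'$, these bounds give

$$p\le2j+k_{2j}\le(2q+20)b\le50n,\qquad 2j/k_{2j}\ge2^q/24 .$$

Hence $\log(2+2j/k_{2j})\ge c(q+1)$. By (4),

$$N(2j,k_{2j})\le50n+Cb\log(m/p)=O(n).$$

**Upper bound.** Fix $j$, and put $k=k_j$ and $v=1000(j+k)$. If $2v>m$, use the identity dictionary. Otherwise put

$$\Lambda=2v\log(em/2v),\qquad n=\left\lceil4v+\frac{10\Lambda}{\log(2+j/k)}\right\rceil,\qquad\eta=\Lambda/n .$$

Then $n\le CN(j,k)$.

Let $A$ be standard Gaussian. There are at most $e^\Lambda$ sets of $2v$ columns. Apply (F2) to each, with $\xi=2\sqrt\Lambda$ and $\epsilon=e^{-4\eta}$. With probability at least $1-2e^{-\Lambda}>0$, all their singular values lie between

$$\alpha=\frac{\sqrt n\,e^{-4\eta}}{2e}\quad\text{and}\quad\beta=2\sqrt n(1+\sqrt\eta)\le4\sqrt n\,e^\eta .$$

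Thus $\beta/\alpha\le22e^{5\eta}\le22\sqrt{2+j/k}<\sqrt{v/k}$, and Lemma 3 applies to every $A\Pi$.

An admissible $s$ has at most $k$ nonzero entries outside $[j]$. For $f(z)=\sum_{i>j}|z_i|$ and any nonzero null vector $h$, it follows that

$$f(s+h)-f(s)\ge\sum_{i>j+k}h_i^*-\sum_{i\le k}h_i^*>0.\qquad\square$$

### 7.3. Proof of Theorem 3

We collect nearly dependent groups of atoms until they span almost the whole space. The small residual of each group can then be cancelled, mostly by the groups themselves, and the most heavily penalized group violates (3).

Put $u=\lceil100n(\log R)/R\rceil$ and $\gamma=n/u$. Since $R\le n\log4$, for large $R_0$ we have

$$u\le200n(\log R)/R,\qquad 32\le\gamma\le R .$$

Suppose that for every set $X$ of at most $Cn\log R$ atoms, some sign-invariant convex penalty recovers all $27u$-sparse vectors on $A_X$. By Lemma 1, each such $X$ has a sign-invariant seminorm $g_X$ satisfying (3) for the null vectors supported on $X$ and all $S\subset X$ with $|S|\le27u$.

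For each $X$ and $S$, the unit vectors supported on $X$ that violate this inequality form a compact set disjoint from $\ker A$. The property therefore survives small perturbations of $A$. It also survives a change of coordinates, and a rescaling of the columns if the seminorms are rescaled accordingly. By (F3), we may assume

$$\|a_i\|_2=1,\qquad\sum_ia_ia_i^T=(m/n)I .$$

*Step 1: finding one group.* Let $\Sigma\succeq0$ and $M=(I+\gamma\Sigma)^{-1}$, and suppose $\operatorname{tr}M\ge3u$. We claim that there are a $2u$-sparse vector $v$ and a set $G$ of at most $u$ indices, with $|v_i|=1$ on $G$, such that

$$\|Av\|_2\le R^{-6}\sqrt u,\qquad\frac{\det\big(I+\gamma(\Sigma+A_GA_G^T)\big)}{\det(I+\gamma\Sigma)}\ge2^{u/2}. \tag{6}$$

Put $b_i=\sqrt\gamma M^{1/2}a_i$. Then $\|b_i\|_2^2\le\gamma$ and $\frac1m\sum_ib_ib_i^T=M/u$. Since $M\preceq I$, the mean squared distance of the $b_i$ from any subspace of dimension at most $u$ is at least $2$. So at least $m/\gamma$ of them are at distance at least $1$ from that subspace.

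Hence there are at least $(m/\gamma)^u$ sequences of $u$ indices in which each $b_i$ is at distance at least $1$ from the span of its predecessors. They give at least $(m/(\gamma u))^u=e^{Ru}$ distinct sets.

A set of size $u$ shares more than $u/2$ elements with at most

$$2^u(2em/u)^{u/2}=(8e\gamma e^R)^{u/2}$$

sets of that size. A greedy selection therefore retains at least

$$\big(e^R/(8e\gamma)\big)^{u/2}\ge e^{Ru/4}\ge R^{25n}$$

of our sets, with pairwise intersections of size at most $u/2$.

For each retained set $T$, averaging over signs gives a vector $v_T$, equal to $\pm1$ on $T$ and zero elsewhere, with $\|Av_T\|_2\le\sqrt u$. A ball of radius $\sqrt u$ contains at most $(3R^6)^n$ points that are more than $R^{-6}\sqrt u$ apart. So for some $T\ne T'$, the vector $v=v_T-v_{T'}$ satisfies the first part of (6).

Take $G=T\setminus T'$, so that $|G|\ge u/2$. The distance property passes to subsequences. Hence the eigenvalues $\mu_i$ of the Gram matrix of $(b_i)_{i\in G}$ have product at least $1$. The ratio in (6) equals $\prod_i(1+\mu_i)\ge\prod_i2\sqrt{\mu_i}\ge2^{|G|}$, which proves the claim.

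*Step 2: repeating.* Start with $\Sigma=0$. While $\operatorname{tr}M\ge3u$, apply Step 1 and add $A_GA_G^T$ to $\Sigma$. After $q$ rounds $\operatorname{tr}\Sigma\le qu$, so

$$2^{qu/2}\le\det(I+\gamma\Sigma)\le(1+q)^n .$$

Thus $q\le2R\log_2(1+q)$. The process stops with pairs $(v_l,G_l)$, $l=1,\dots,q$, where

$$1\le q\le R^2,\qquad qu\le2n\log_2(1+R^2).$$

At that point $\operatorname{tr}M<3u$, so $\Sigma$ has fewer than $6u$ eigenvalues below $1/\gamma$. Let $W$ be spanned by orthonormal eigenvectors for its $6u$ smallest eigenvalues. Then $\Sigma\succeq I/\gamma$ on $W^\perp$.

Put $Y=\bigcup_lG_l$. We have $\Sigma=A_YDA_Y^T$, where $D$ is diagonal with entries in $[1,q]$. In particular, $|Y|\ge n-6u\ge26u$.

*Step 3: cancelling the residuals.* Apply (F4) to the vectors $\sqrt{n/m}\,a_i$ with $r=24u$. The resulting $\Gamma$ uses a set $E$ of at most $24u$ atoms. It satisfies $\|\Gamma\|\le\gamma/6$, and $y^T\Gamma y\ge\|y\|_2^2/4$ on $W$.

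Given $\rho\in\mathbb R^n$, we can therefore find $y\in W$ with $\|y\|_2\le4\|\rho\|_2$ and $\rho'\triangleq\rho-\Gamma y\in W^\perp$. Then $\|\rho'\|_2\le\gamma\|\rho\|_2$. The vector $z=DA_Y^T\Sigma^\dagger\rho'$ satisfies $A_Yz=\rho'$ and

$$\|z\|_2^2\le q\,\rho'^T\Sigma^\dagger\rho'\le q\gamma^3\|\rho\|_2^2 .$$

Taking $\rho=Av_l$ gives null vectors

$$h^{(l)}=v_l-z_l-z_l',\qquad\operatorname{supp}z_l\subset Y,\quad\operatorname{supp}z_l'\subset E,\quad\|z_l\|_2^2\le R^{-7}u .$$

Let $F$ consist of $E$ and all indices at which some $z_l$ exceeds $1/(2q)$ in magnitude. Then

$$|F|\le24u+4q^3R^{-7}u\le25u<|Y| .$$

*Step 4: contradiction.* The set $X=E\cup\bigcup_l\operatorname{supp}v_l$ has at most $24u+2qu\le Cn\log R$ elements, and it supports every $h^{(l)}$. Among the nonempty sets $G_l\setminus F$, choose one that maximizes $\psi=g_X(1_{G_l\setminus F})$. Put $h=h^{(l)}$ and $S=F\cup\operatorname{supp}v_l$, so that $|S|\le27u$.

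On $G_l\setminus F$ we have $|h_i|\ge1/2$, so $h\ne0$. Outside $S$, the vector $h$ is supported on $Y\setminus F$ and bounded by $1/(2q)$. Therefore

$$g_X(h_{S^c})\le\frac1{2q}\sum_{l'=1}^qg_X(1_{G_{l'}\setminus F})\le\frac\psi2\le g_X(h_S),$$

which contradicts (3). □

### 7.4. Proof of Theorem 2

**Lower bound.** Let $A$ attain $n=n_{\rm tuned}$. Then $n\ge K$, and $m\le4^n$ by Lemma 1. If $R=\log(m/n)$ is below a large absolute constant, then $N^*\le K\log(em/K)\le m=O(n)$.

Otherwise, let $X$ be the set given by Theorem 3, and put $j=|X|<m$. Permute the columns so that $X=[j]$. An exact penalty, restricted to these coordinates, recovers all $k_j$-sparse vectors on $A_X$. Hence $k_j\le Cn(\log R)/R$. Since $k\log(em/k)$ is increasing for $k\le m$,

$$N^*\le j+k_j\log(em/k_j)=O(n\log R).$$

Finally, $\log R\le\log\log(16m/K)$.

**Upper bound.** We project out the free atoms, as in [17], after enlarging their set. Fix $j$, and put

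$$k=k_j,\quad v=20k,\quad\Lambda=k\log(em/k),\quad r=\lceil2560(j+\Lambda)\rceil,\quad n=j+2r .$$

If $n\ge m$, use the identity dictionary. Otherwise let $A$ be standard Gaussian.

For a set $L$ with $|L|\le j+r$, let $P_L$ project onto the orthogonal complement of the columns in $L$. Almost surely its rank is $d=n-|L|\ge r$. Call a set $T$ of size $v$, disjoint from $L$, *bad for $L$* if $P_LA_T$ has a singular value outside $[\sqrt d/2,3\sqrt d/2]$. By (F2), this has probability at most $2e^{-r/32}$, conditionally on $A_L$.

Let $q=\lfloor r/v\rfloor$. Consider chains of disjoint sets $L,T_1,\dots,T_q$, where $|L|=j$ and each $T_i$ is bad for the union of its predecessors. By successive conditioning, their expected number is at most

$$\binom mj\left(2\binom mv e^{-r/32}\right)^q\le\binom mj e^{-r^2/(128v)}<1 .$$

Here we used $\log\binom mv\le20\Lambda\le r/128$, $q\ge r/(2v)$, and $k\log\binom mj\le(j+\Lambda)^2$. Fix an $A$ with no such chain and with any $n$ columns independent.

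Given an assignment of the costs, start from the $j$ cheapest atoms and adjoin bad sets for as long as possible. This ends with a set $L$ of size at most $j+r$ for which no set is bad. Since $3<\sqrt{10}$, Lemma 3 applies to $P_LA_{L^c}$ with block length $10k$.

Every nonzero null vector of $A$ restricts to a nonzero null vector of $P_LA_{L^c}$. Every admissible vector has at most $k$ nonzero entries outside $L$. As at the end of Section 7.2, the penalty $\sum_{i\notin L}|z_i|$ is therefore exact. □

## 8. REFERENCES

[1] M. Babaie-Zadeh, B. Mehrdad, and G. B. Giannakis, "Weighted sparse signal decomposition," in *Proc. ICASSP*, 2012.

[2] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[3] H. Rauhut and R. Ward, "Interpolation via weighted $\ell_1$ minimization," *Appl. Comput. Harmon. Anal.*, vol. 40, 2016.

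[4] B. Bah and R. Ward, "The sample complexity of weighted sparse approximation," *IEEE Trans. Signal Processing*, vol. 64, 2016.

[5] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Processing*, vol. 58, 2010.

[6] H. Mansour and R. Saab, "Recovery analysis for weighted $\ell_1$-minimization using a null space property," arXiv:1412.1565.

[7] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

[8] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," *Math. Programming*, vol. 127, 2011.

[9] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409.

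[10] G. D. Forney, "Generalized minimum distance decoding," *IEEE Trans. Inform. Theory*, vol. 12, 1966.

[11] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[12] N. Halko, P. G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, vol. 53, 2011.

[13] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, vol. 65, 2002.

[14] C. Boutsidis, P. Drineas, and M. Magdon-Ismail, "Near-optimal column-based matrix reconstruction," *SIAM J. Comput.*, vol. 43, 2014.

[15] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. SODA*, 2010.

[16] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

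[17] A. S. Bandeira, K. Scheinberg, and L. N. Vicente, "On partial sparse recovery," arXiv:1304.2809.
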